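# A Simpler Regret Proof for Learning Cascaded Influence under Partial Monitoring

Claude

*Autonomous unpublished manuscript*

***Abstract*—E-EXP3 is a bandit algorithm that learns the most influential path between two users while observing only the edges it probes. Zhang, Ma and Tang bounded its expected regret by $2K\sqrt{(\mathrm e-1)T|\mathcal C|\ln N}$. Their proof, like the earlier shortest-path analysis it follows, expands the exponential to second order and then controls a second moment. We give a short proof in which no second moment appears. The probed path always has the largest gain estimate, and the exploration term cancels the error that this estimate causes. The only analytic inequality needed is $1+x\le \mathrm e^x$. For the same algorithm and parameters, the leading constant also drops from $2.62$ to $2.07$.**

## I. Introduction

One user of a social network can influence another through a chain of intermediate users. There may be exponentially many such chains, and only a few can be monitored at a time. Zhang, Ma and Tang [1] modeled this as a bandit problem over paths and proposed the algorithm E-EXP3. Their main theorem gives an $O(\sqrt T)$ regret bound when one path is probed in each of $T$ rounds. This paper gives a simpler proof of that theorem.

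**Challenges and the Solution.** The difficulty is to bound the growth of the total weight of the paths, since one observation changes the weight of every path that overlaps the probed one. The known argument [1], [3] discards the exploration term and applies a quadratic bound to the exponential. Most of its work then goes into removing the quadratic term.

We keep the exploration term. If $x$ is the scaled gain estimate of the probed path, then replacing the exponential by a linear function costs a factor of at most $1/(1-x)$. Subtracting the exploration term saves a factor of $1-x$. The two factors cancel in every round.

**Contribution.**

- We prove Theorem 1 of [1] in full and from first principles, without a second-order expansion, the Cauchy–Schwarz inequality or a second-moment bound.
- The same argument improves the constant $2\sqrt{\mathrm e-1}$ to $\mathrm e/\sqrt{\mathrm e-1}$.

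**Organization.** Section II fixes the model. Section III contains the algorithm and the entire proof. Section IV compares the proof with the previous one, Section V credits earlier ideas, and Section VI concludes.

## II. Problem Formulation

### A. Paths and Gains

Let $\mathcal P$ be the set of the $N$ paths between two fixed users, each with at most $K$ edges. Let $E$ be the set of edges on these paths. We write $e$ for an edge and $\mathrm e$ for Euler's number.

**Definition 1. *Path Cover.*** *A path cover is a set $\mathcal C\subseteq\mathcal P$ such that every edge of $E$ lies on some member of $\mathcal C$.*

**Definition 2. *Gains.*** *Each edge $e$ has an arbitrary gain $g_{e,t}\in[0,1]$ in each round $t=1,\dots,T$, fixed in advance. The gain and the cumulative gain of a path $i$ are*

$$g_{i,t}=\sum_{e\in i}g_{e,t}\le K,\qquad G_{i,T}=\sum_{t=1}^T g_{i,t}.$$

In [1] the gains are normalized logarithms of influence weights. Only their range matters here.

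### B. Partial Monitoring Setting

In round $t$ the learner probes one path $\mathcal D_t$ and sees the gains of its edges only. This is the case $k=1$ treated by the theorem of [1]. The learner collects $\hat G_T=\sum_{t=1}^T g_{\mathcal D_t,t}$, and its expected regret is $\max_{i\in\mathcal P}G_{i,T}-\mathbb E[\hat G_T]$.

## III. The Algorithm and Its Analysis

### A. Exploration-Exploitation Strategy

E-EXP3 mixes exponential weights with uniform exploration of a path cover.

> **Algorithm 1: E-EXP3 [1], with one path per round**
>
> **Input:** a path cover $\mathcal C$, a mixing coefficient $\gamma$ and a learning rate $\eta$.
>
> Set $\overline w_{i,0}=1$ for all $i\in\mathcal P$, and write $\overline W_t=\sum_{i\in\mathcal P}\overline w_{i,t}$. For $t=1,\dots,T$:
>
> 1. Draw $\mathcal D_t$ from the distribution $p_{i,t}=(1-\gamma)\dfrac{\overline w_{i,t-1}}{\overline W_{t-1}}+\dfrac{\gamma}{|\mathcal C|}\mathbf 1\{i\in\mathcal C\}$.
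> 2. For each edge, set $q_{e,t}=\sum_{i\ni e}p_{i,t}$ and $g'_{e,t}=\mathbf 1\{e\in\mathcal D_t\}\,g_{e,t}/q_{e,t}$.
> 3. For each path, set $g'_{i,t}=\sum_{e\in i}g'_{e,t}$ and $\overline w_{i,t}=\overline w_{i,t-1}\,\mathrm e^{\eta g'_{i,t}}$.

The pseudocode printed in [1] omits the previous weight and the indicator from the path update. Step 3 is the update that [1] analyzes, as its Equations (12) and (18) show.

### B. Theoretical Analysis on Regret Bound

The outer inequality below is Theorem 1 of [1].

**Theorem 1.** *With $\gamma=\sqrt{\frac{|\mathcal C|\ln N}{(\mathrm e-1)T}}$ and $\eta=\frac{\gamma}{K|\mathcal C|}$, E-EXP3 satisfies*

$$\max_{i\in\mathcal P}G_{i,T}-\mathbb E[\hat G_T]\;\le\;\mathrm e\,\gamma KT\;\le\;2K\sqrt{(\mathrm e-1)T|\mathcal C|\ln N}. \tag{1}$$

*Proof.* The last expression equals $2(\mathrm e-1)\gamma KT$, so the second inequality follows from $\mathrm e\ge2$. The regret of any strategy is at most $KT$, and it is zero if $N=1$. We may therefore assume $0<\gamma<1$.

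We bound $\ln(\overline W_T/\overline W_0)$ from both sides. Given the past, an edge $e$ lies on $\mathcal D_t$ with probability $q_{e,t}>0$, so $\mathbb E[g'_{e,t}]=g_{e,t}$. Since $\overline W_T\ge\overline w_{i,T}=\exp(\eta\sum_t g'_{i,t})$ and $\overline W_0=N$, every path $i$ satisfies

$$\mathbb E\left[\ln\frac{\overline W_T}{\overline W_0}\right]\ge\eta G_{i,T}-\ln N. \tag{2}$$

The upper bound holds separately in each round.

**Lemma 2.** *For every $t$ and every outcome of the draws,*

$$\ln\frac{\overline W_t}{\overline W_{t-1}}\le\frac{\eta}{1-\gamma}\,g_{\mathcal D_t,t}. \tag{3}$$

*Proof of Lemma 2.* Write $D=\mathcal D_t$, $g=g_{D,t}$, $x_i=\eta g'_{i,t}$ and $\pi_i=\overline w_{i,t-1}/\overline W_{t-1}$. Exchanging the sums over paths and edges gives

$$\sum_{i\in\mathcal P}p_{i,t}\,x_i=\eta\sum_{e\in E}q_{e,t}\,g'_{e,t}=\eta g. \tag{4}$$

The edge estimates are nonnegative and vanish outside $D$, and $\mathcal C$ covers every edge of $D$. Hence, for every path $i$,

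$$0\le x_i\le x_D\le\sum_{j\in\mathcal C}x_j. \tag{5}$$

Subtract the exploration term from (4). Since $\gamma/|\mathcal C|=\eta K\ge\eta g$, we get

$$(1-\gamma)\sum_{i\in\mathcal P}\pi_ix_i=\eta g-\frac{\gamma}{|\mathcal C|}\sum_{j\in\mathcal C}x_j\le\eta g\,(1-x_D). \tag{6}$$

In particular $x_D<1$, because the left side is positive whenever $x_D>0$. Thus $\mathrm e^{-x_i}\ge1-x_i>0$, which gives $\mathrm e^{x_i}-1\le\frac{x_i}{1-x_i}\le\frac{x_i}{1-x_D}$. By $\ln y\le y-1$ and (6),

$$\ln\frac{\overline W_t}{\overline W_{t-1}}\le\sum_{i\in\mathcal P}\pi_i(\mathrm e^{x_i}-1)\le\frac{\sum_{i\in\mathcal P}\pi_ix_i}{1-x_D}\le\frac{\eta g}{1-\gamma}.$$

This proves the lemma.

Now sum (3) over $t$, take expectations and compare with (2). For every path $i$ we obtain $\eta G_{i,T}-\ln N\le\frac{\eta}{1-\gamma}\mathbb E[\hat G_T]$, that is,

$$G_{i,T}-\mathbb E[\hat G_T]\le\gamma\,G_{i,T}+(1-\gamma)\frac{\ln N}{\eta}. \tag{7}$$

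Since $G_{i,T}\le KT$ and $(\ln N)/\eta=(\mathrm e-1)\gamma KT$, the right side is at most $\mathrm e\,\gamma KT$. □

## IV. Comparison with the Previous Proof

The simplest earlier proof of the theorem that we know is the one in [1]. It is essentially the argument of [3] with the bias parameter set to zero and the concentration step removed. It shares with ours the potential $\ln\overline W_t$, the unbiasedness of the estimates and identity (4). Table I lists the remaining steps.

**Table I. Steps in the Two Proofs**

| Step | Proof in [1] | This paper |
|---|---|---|
| Range of the estimates | Separate argument from $q_{e,t}\ge\gamma/\lvert\mathcal C\rvert$ | Read off from (6) |
| Bound on the exponential | $\mathrm e^x\le1+x+(\mathrm e-2)x^2$ for $x\le1$ | $\mathrm e^{-x}\ge1-x$ |
| Overlap between paths | Cauchy–Schwarz along each path | $x_i\le x_D$ |
| Second moment | A second exchange of sums, giving $\sum_i p_{i,t}(g'_{i,t})^2\le K\sum_e g'_{e,t}$ | None |
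| Accumulated error | Bounded by a second use of the cover, then absorbed into the best estimated gain | None |

Lemma 2 of [1] bounds $\ln(\overline W_T/\overline W_0)$ by $\frac{\eta}{1-\gamma}\hat G_T$ plus an error term, and most of the appendix of [1] is spent deriving that term. Inequality (3) shows that the term can be deleted, which accounts for both the shorter proof and the smaller constant.

## V. Related Work

**Social Influence and Path Bandits.** Zhang, Ma and Tang [1] formulated the learning of cascaded influence and stated the theorem reproved here. The edge-level estimates and the exploration of covering paths come from György, Linder, Lugosi and Ottucsák [3], as does identity (4). Their paper uses biased estimates and obtains a high-probability bound, which is a different guarantee from (1).

**Multi-armed Bandit.** EXP3 and the two-sided estimate of its total weight are due to Auer, Cesa-Bianchi, Freund and Schapire [2]. For ordinary bandits, where $K=1$ and $\mathcal C=\mathcal P$, we recall bounds of the form (7) from Audibert and Bubeck [4]; see also the treatment of reward-based EXP3 in [5, Appendix F]. We therefore do not claim as new the idea that exploration can pay for the second-order error.

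Two of our steps also have relatives in work on losses. The equality in (6) parallels an identity in Neu's analysis of implicit exploration [6]. Bounding the exponential by a rational function is standard, and [7, Proposition A.4] uses $\mathrm e^{-x}\le1/(1+x)$ to analyze EXP3. Both of these analyses retain a quadratic term.

What we add is the chain (5) and its use to factor the right side of (6), which handles overlapping paths with no quadratic term. We are not aware of an earlier proof along these lines. Section III does not rely on any of the cited results.

## VI. Conclusions

We have given a self-contained proof of the regret bound of E-EXP3, for the original algorithm and parameters and with a smaller constant. It rests on one deterministic fact: in each round, the logarithm of the total weight grows by at most $\eta/(1-\gamma)$ times the gain collected in that round.
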